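# On the spectra of trajectorially reversible second-order Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diaconis and Miclo raised the question of what trajectorial reversibility implies for the spectrum of a second-order Markov chain. We show that it implies nothing away from zero, when the state space and the underlying reversible walk are left free. Every irreducible finite Markov kernel has the same Jordan blocks at its nonzero eigenvalues as some irreducible, trajectorially reversible second-order chain, which can be chosen to satisfy Neal's condition of reduced backtracking. At zero there is a constraint. We exhibit spectra of six-state chains, within $\epsilon$ of the unit circle, which force a Jordan block of size at least $c/\epsilon$ at the eigenvalue zero, and for which this order is attained.

**Keywords:** second-order Markov chains, trajectorial reversibility, non-backtracking walks, inverse eigenvalue problem, symmetric polynomial matrices.

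**MSC2020:** first: 60J10, secondary: 15A18, 15A29, 15B48.

## 1 Introduction

One step of memory can make a reversible Markov chain a better sampler. Neal [15] proved that discouraging backtracking does not increase asymptotic variances, and Alon, Benjamini, Lubetzky and Sodin [1] computed the rate of convergence of non-backtracking walks on regular graphs. Diaconis and Miclo [6] showed that a small perturbation of this kind enlarges the spectral gap. They also conjectured a square-root speed-up on Abelian groups, which Eberle and Lörler [7] have since obtained in continuous time. The motivation stated in [6] is more general: these chains are reversible at the level of trajectories, and one would like to know what this says about their spectra. Here we determine what it says about the nonzero eigenvalues and their Jordan blocks.

Let $L$ be an irreducible Markov kernel on a finite set $V$, reversible with respect to a probability $\nu$. Put $m(x,x'):=\nu(x)L(x,x')$ and let $E\subset V^2$ be the support of $m$. A second-order chain $(X_k)_{k\geq0}$ is described by the probabilities $M(x,x';x'')$ of going to $x''$ after visiting $x$ and then $x'$. We regard $M$ as the transition matrix of $Z_k:=(X_k,X_{k+1})$ on $E$, and its spectrum and irreducibility are understood in this sense.

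The kernel $M$ is *trajectorially reversible*, written $M\in\mathcal R(L)$, if $(X_0,\dots,X_k)$ and $(X_k,\dots,X_0)$ have the same law for every $k$ when $Z_0$ has law $m$. By [6, Lemma 4], this holds if and only if each kernel $M_{x'}:=M(\cdot,x';\cdot)$ is reversible with respect to $L(x',\cdot)$. *Neal's condition* is

$$
\forall\ (x,x')\in E,\ \forall\ x''\neq x,\qquad M(x,x';x'')\ \geq\ L(x',x''). \tag{1}
$$

In the families solved in [6], the spectrum lies on the real line and one circle, and the Jordan blocks have size at most two. Our first result shows that no restriction of this nature follows from trajectorial reversibility and (1).

Call a real square matrix $A$ *admissible* if

- $1$ is an algebraically simple eigenvalue of $A$, and the other eigenvalues have modulus less than $1$;
- for all $j,k\geq1$ we have $\operatorname{tr}A^k\geq0$, and $\operatorname{tr}A^k>0$ implies $\operatorname{tr}A^{jk}>0$.

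Every irreducible aperiodic Markov kernel is admissible.

**Theorem 1** *Let $A$ be an irreducible Markov kernel on a finite set, or any admissible matrix. There exist a finite set $V$, an irreducible reversible kernel $L$ on $V$ and an irreducible $M\in\mathcal R(L)$ satisfying (1), such that $M$ and $A$ have the same Jordan blocks at every nonzero eigenvalue.*

Admissibility thus characterizes the Jordan forms, away from zero, of irreducible aperiodic trajectorially reversible kernels. The walk $L$ is produced by the construction, and we make no claim about a prescribed $L$. The chains themselves are simple: they are random walks on weighted graphs that do not turn back at certain vertices of degree two.

The closest earlier result is the theorem of Boyle and Handelman [2]: the nonzero eigenvalues of an admissible matrix are those of a primitive nonnegative matrix. Laffey [12] gave a constructive version for positive trace. Prescribing the Jordan blocks as well is the real case of the generalized spectral conjecture, proved in special cases in [3] and recorded as open in [5]. Theorem 1 contains that case, and its proof does not use these results.

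None of these works imposes a time-reversal symmetry, which cannot simply be added afterwards, since gluing a chain to its reversal creates new eigenvalues. The symmetry also attaches a sign to each real eigenvalue, and this sign restricts the direction in which our construction can move it.

The eigenvalue zero is left out of Theorem 1 for a reason. Let $\iota(M)$ be the size of the largest Jordan block of $M$ at zero, with $\iota(M)=0$ if $M$ is invertible. Put $\omega:=e^{2\pi i/3}$. Let $\mathcal S_\epsilon$ be the set of lists $(\theta_1,\dots,\theta_6)$ which are termwise within $\epsilon$ of

$$
(1,\ 1,\ 1,\ -1,\ \omega,\ \bar\omega)
$$

and satisfy $\theta_2\notin\mathbb R$. Such spectra arise when three cycles of lengths $1$, $2$ and $3$ are weakly coupled with a net circulation.

**Theorem 2** *There are constants $c,C,\epsilon_0>0$ such that the following holds for $0<\epsilon\leq\epsilon_0$.*

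*(i) If $M$ is trajectorially reversible and its nonzero eigenvalues, counted with algebraic multiplicity, form a list in $\mathcal S_\epsilon$, then $\iota(M)\geq c/\epsilon$.*

*(ii) Some list in $\mathcal S_\epsilon$ is both the spectrum of an irreducible Markov kernel on six states and the nonzero spectrum of an irreducible trajectorially reversible $M$ satisfying (1) and $\iota(M)\leq C/\epsilon$.*

Since $|V|^2\geq\iota(M)$, the size of $V$ in Theorem 1 cannot be bounded in terms of the number of states of $A$, even if (1) is dropped. By comparison, the nonzero spectrum of a symmetric nonnegative matrix always has a symmetric nonnegative realization whose size is bounded in terms of its length [9]. The proof also gives spectra of nonnegative $6\times6$ matrices which have no persymmetric nonnegative realization (Remark 10).

Section 2 translates the problem into one about symmetric polynomial matrices and gives a way of enlarging them. Section 3 designs an enlargement which moves the spectrum slightly. These moves are chained together in Section 4 to prove Theorem 1, and Theorem 2 is proved in Section 5.

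## 2 Symmetric polynomial matrices

In this section we encode second-order chains by polynomial matrices. This way of presenting graphs is standard in symbolic dynamics, see Kim, Ormes and Roush [11]. Here the symmetry of the matrix will provide trajectorial reversibility.

We write $F_k$ for the coefficient of $t^k$ in a series $F(t)$. Inequalities between matrices are entrywise, and $F^{\mathsf T}$ is the transpose, without conjugation.

We use the following standard facts on Smith forms [8]. Two square polynomial matrices with nonzero determinants have the same elementary divisors if and only if, after adding identity blocks, they differ by left and right polynomial factors with constant nonzero determinants. We then write $F\sim F'$. The elementary divisors at a point $t_0$ are unchanged by rational factors which are regular and invertible at $t_0$. The elementary divisors of $I-tA$ are the polynomials $(1-\theta t)^k$, one for each Jordan block of $A$ of size $k$ at an eigenvalue $\theta\neq0$.

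Let $\mathcal B$ be the set of symmetric matrices $B(t)=\sum_{k=1}^dB_kt^k$, of any size and degree, such that all $B_k\geq0$ and $B(1)$ is nonzero and irreducible. The Perron root of $B(t)$ increases continuously from $0$ with $t\geq0$. It therefore equals $1$ at the smallest positive zero of $\det(I-B(t))$.

**Proposition 3** *Let $B\in\mathcal B$ have size $n$ and degree $d$, and assume that the smallest positive zero of $\det(I-B(t))$ is $1$. Then there are an irreducible reversible kernel $L$ and an irreducible $M\in\mathcal R(L)$ satisfying (1), such that $I-tM\sim I-B(t)$ and $\iota(M)\leq(n+1)d$.*

**Proof**

Choose $h>0$ with $B(1)h=h$. Start from the vertices $1,\dots,n$, called hubs. For each $i\leq j$ and each $k$ such that $\gamma:=h_iB_k(i,j)h_j>0$, add the following, using new vertices outside the hubs:

- if $i<j$, a path of length $k$ from $i$ to $j$, with conductance $\gamma$ on each edge;
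- if $i=j$ and $k=1$, a loop at $i$ of conductance $\gamma$, counted once;
- if $i=j$ and $k=2$, a pendant edge at $i$ of conductance $\gamma$;
- if $i=j$ and $k\geq3$, a cycle of length $k$ through $i$, with conductance $\gamma/2$ on each edge.

Let $L$ be the random walk on this weighted graph. At a hub or a pendant vertex $x'$, put $M(x,x';\cdot):=L(x',\cdot)$. Any other vertex $x'$ has two neighbors of equal weight, and we let $M_{x'}$ exchange them. Each $M_{x'}$ is reversible with respect to $L(x',\cdot)$, and (1) holds.

The total conductance at the hub $i$ is $h_i^2$. So, from $i$, the next hub visited is $j$, after exactly $k$ steps, with probability $h_i^{-1}B_k(i,j)h_j$. Every element of $E$ lies on one of these excursions, hence $M$ is irreducible.

Write $M=T+\Pi\Gamma$, where $T$ retains the rows $(x,x')$ for which $x'$ is not a hub, and

$$
\Pi((x,x'),i):=\mathbf 1_{x'=i},\qquad \Gamma(i,(x,x')):=\mathbf 1_{x=i}L(i,x').
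$$

Then $T^d=0$, so both diagonal blocks of

$$
\begin{pmatrix}I-tT&-\Pi\\-t\Gamma&I\end{pmatrix}
$$

have determinant $1$. Its Schur complements $I-tM$ and $F:=I-t\Gamma(I-tT)^{-1}\Pi$ therefore satisfy $I-tM\sim F$. By the description of the excursions, $F$ is conjugate to $I-B(t)$ through $\operatorname{diag}(h)$. Finally,

$$
(I-tM)^{-1}=(I-tT)^{-1}+t(I-tT)^{-1}\Pi F^{-1}\Gamma(I-tT)^{-1}
$$

is $O(|t|^{(n+1)d-1})$ at infinity, by Cramer's rule for $F^{-1}$. A Jordan block of size $k$ at zero produces growth of order $|t|^{k-1}$, which gives the bound on $\iota(M)$. ■

We next describe the information to be carried through the construction. Let $p=\prod_\theta(1-\theta t)^{n_\theta}$ be a real polynomial, where the $\theta$ are distinct and nonzero. We call $p$ *dominated* if one of them, denoted $\rho(p)$, is positive, has multiplicity one, and is larger than the moduli of the others.

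A symmetric matrix of real rational functions is *of positive type $p$* if it has the form

$$
\text{polynomial}\ +\ \sum_\theta\frac{H_\theta H_\theta^{\mathsf T}}{1-\theta t},\qquad H_{\bar\theta}=\overline{H_\theta}, \tag{2}
$$

where $H_\theta$ has exactly $n_\theta$ columns and these are linearly independent. For real $\theta$ the matrix $H_\theta$ must be real, so (2) imposes a sign on the residue. This is an instance of the sign characteristic of [8].

**Lemma 4** *Let $B\in\mathcal B$ and $F:=I-B$. Assume that $p:=\det F$ is dominated and that $F^{-1}$ is of positive type $p$. Let $\Phi$ be a matrix of any size and of positive type $p$, such that*

$$
\Phi_0=0,\qquad \Phi_k\geq0\ \text{ for all }k,\qquad \lim_{k\to\infty}\rho(p)^{-k}\Phi_k>0. \tag{3}
$$

*Then there is*

$$
B'=\begin{pmatrix}B&Y\\Y^{\mathsf T}&b\end{pmatrix}\in\mathcal B\qquad\text{with}\qquad b+Y^{\mathsf T}F^{-1}Y=\Phi .
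$$

*In particular $F':=I-B'$ has determinant $p':=p\det(I-\Phi)$.*

*If $p$ and $p'$ are coprime, the elementary divisors of $F'$ are those of $I-\Phi$ at the zeros of $p'$. If in addition $(I-\Phi)^{-1}$ is of positive type $p'$, then so is $(F')^{-1}$.*

**Proof**

Let $H_\theta$ and $G_\theta$ be the matrices in (2) for $F^{-1}$ and $\Phi$ respectively. Put $\rho:=\rho(p)$ and $d:=\deg B$. Since $FF^{-1}$ has no pole and $H_\theta^{\mathsf T}$ is onto, we have $F(1/\theta)H_\theta=0$. Hence the real matrices

$$
W_l:=\sum_\theta\theta^lH_\theta G_\theta^{\mathsf T},\qquad l\in\mathbb Z,
$$

satisfy $W_l=\sum_{j=1}^dB_jW_{l-j}$.

The vector $H_\rho$ is a multiple of the Perron vector of $B(1/\rho)$, and $G_\rho G_\rho^{\mathsf T}>0$ by (3). After changing signs we may assume $H_\rho>0$ and $G_\rho>0$, so that $W_l>0$ for large $l$. Take any $N\geq1$ which exceeds the degree of the polynomial part of $\Phi$ and is such that $W_l>0$ for $l\geq N-d$. Define

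$$
W(t):=\sum_{l\geq N}W_lt^l,\qquad Y:=FW .
$$

We have $Y_l=0$ for $l<N$, while for $l\geq N$ the recurrence gives

$$
Y_l=\sum_{l-N<j\leq d}B_jW_{l-j}.
$$

Thus $Y$ is a polynomial with nonnegative coefficients, supported in the degrees $N\leq l<N+d$, and $Y_N=W_N>0$.

Comparing the poles in $F^{-1}Y=W$ gives $H_\theta H_\theta^{\mathsf T}Y(1/\theta)=H_\theta G_\theta^{\mathsf T}$, that is, $Y(1/\theta)^{\mathsf T}H_\theta=G_\theta$. Therefore, for $k\geq2N$,

$$
\sum_{l=N}^{N+d-1}Y_l^{\mathsf T}W_{k-l}=\sum_\theta\theta^kG_\theta G_\theta^{\mathsf T}=\Phi_k ,
$$

and all the terms on the left are nonnegative. The coefficient of $t^k$ in $Y^{\mathsf T}F^{-1}Y=Y^{\mathsf T}W$ is the part of this sum where $l\leq k-N$. It vanishes for $k<2N$, and it is the whole sum for $k\geq2N+d$. Consequently $b:=\Phi-Y^{\mathsf T}F^{-1}Y$ is a symmetric polynomial matrix with nonnegative coefficients and no constant term. We conclude that $B'\in\mathcal B$, with

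$$
\deg B'\leq2N+d. \tag{4}
$$

The Schur complement of $F$ in $F'$ is $I-\Phi$. This gives the determinant. It also gives the elementary divisors in the coprime case, because $F$ is then invertible at the zeros of $p'$. Finally,

$$
(F')^{-1}=\begin{pmatrix}F^{-1}&0\\0&0\end{pmatrix}+\begin{pmatrix}W\\I\end{pmatrix}(I-\Phi)^{-1}\begin{pmatrix}W\\I\end{pmatrix}^{\mathsf T}.
$$

The left side has poles only at the zeros of $p'$. At these points $F^{-1}$ and $W$ are regular and $\binom WI$ is injective. Since $W$ has real coefficients, the form (2) passes from $(I-\Phi)^{-1}$ to $(F')^{-1}$. ■

## 3 Infinitesimal displacement of the spectrum

Lemma 4 replaces one nonzero spectrum by another, provided that a suitable $\Phi$ is available. We now construct $\Phi$ when the two spectra are close. Its first coefficients, its remaining coefficients and its residues are treated in turn.

Fix integers $R\geq1$ and $K\geq2$, and put $r:=RK$. In this section and the next, $\equiv$ means equality modulo $t^{K+1}$. Fix an orthogonal $r\times r$ matrix $\Omega$ whose first column has all its entries equal to $r^{-1/2}$. Fix also a basis $(J_a)$ of the real traceless $r\times r$ matrices such that $J_a^2=0$. One can take the $\mathbf e_i\mathbf e_j^{\mathsf T}$ for $i\neq j$, together with the $(\mathbf e_1+\mathbf e_j)(\mathbf e_1-\mathbf e_j)^{\mathsf T}$ for $j\geq2$.

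The next lemma is a standard approximation. Elementary matrices are used to clear low-order terms in a similar way in [5, Lemma 3.3].

**Lemma 5** *Let $\Xi$ be a real $r\times r$ matrix series with $\Xi_0=I$ and $\det\Xi\equiv1$. Then $\Xi\equiv U$, where*

$$
U=\prod_{k=1}^K\prod_a\,(I+y_{k,a}t^kJ_a)
$$

*and the $y_{k,a}$ are fixed polynomial functions of $\Xi_1,\dots,\Xi_K$ which vanish when $\Xi\equiv I$. In particular $\det U=1$.*

**Proof**

Suppose that the product $U'$ of the factors of order less than $k$ satisfies $(U')^{-1}\Xi=I+t^kJ+O(t^{k+1})$. Taking determinants gives $\operatorname{tr}J=0$. Let the $y_{k,a}$ be the coordinates of $J$ in the basis $(J_a)$, and continue by induction. ■

A *tuple* is a family $\mathbf q=(q_1,\dots,q_r)$ of real polynomials of degree at most $2K+1$ with constant term $1$. We write $[\mathbf q]:=q_1\cdots q_r$. Given two tuples $\mathbf q$ and $\mathbf q'$, put

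$$
D:=\Omega\operatorname{diag}(q_i'/q_i)\,\Omega^{\mathsf T}.
$$

There are unique real numbers $w_1,\dots,w_K$, depending polynomially on the coefficients of the tuples, such that

$$
\det D\ \equiv\ \prod_{k=1}^K(1-w_kt^k)^R. \tag{5}
$$

Let $\Lambda$ be the diagonal matrix in which each $1-w_kt^k$ appears $R$ times. Apply Lemma 5 to $\Xi=\Lambda^{1/2}D^{-1/2}$, where the powers are defined by the binomial series, and set

$$
\Phi[\mathbf q,\mathbf q']:=I-UDU^{\mathsf T}.
$$

This matrix $\Phi$ is symmetric and rational, and it satisfies

$$
\Phi\equiv I-\Lambda,\qquad \det(I-\Phi)=[\mathbf q']/[\mathbf q]. \tag{6}
$$

Factorizations like (5) are used in [11], and the fact that high roots create positivity is the subject of [13]. We need the following version.

**Lemma 6** *Let $A$ be an admissible $n\times n$ matrix. Put $p(t):=\det(I-tA)$, $\tau_k:=\operatorname{tr}A^k$ and $\tau_*:=\inf\{\tau_k:\tau_k>0\}$. Assume that $R\geq2n^2/\tau_*$. If $[\mathbf q]\equiv p(st)$ and $[\mathbf q']\equiv p(s't)$ with $0\leq s<s'\leq1$, then $\Phi_k[\mathbf q,\mathbf q']\geq0$ for $k\leq K$.*

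**Proof**

Note that $0<\tau_*\leq1$, since $\tau_k\to1$, and that $\tau_k\leq n$. Put $\Delta_k:=(s')^k-s^k$. Taking logarithms in (5) gives

$$
R\sum_{j\mid k}j\,w_j^{k/j}=\Delta_k\tau_k,\qquad k\leq K.
$$

We prove by induction that $0\leq w_k\leq\Delta_k\tau_k/(kR)$. The upper bound follows from the nonnegativity of the earlier $w_j$. If $\tau_k=0$, then $\tau_j=0$ for all $j\mid k$ by admissibility, so the earlier terms vanish and $w_k=0$. If $\tau_k>0$, the inequality $\Delta_j^{k/j}\leq\Delta_k$ gives

$$
R\sum_{j\mid k,\ j<k}j\,w_j^{k/j}\ \leq\ R\Delta_k\sum_{i\geq2}(n/R)^i\ \leq\ \frac{2n^2}{R}\Delta_k\ \leq\ \Delta_k\tau_k,
$$

so $w_k\geq0$. We conclude with (6). ■

The remaining coefficients are controlled by a first-order computation. The estimate has to be uniform in $k$.

**Lemma 7** *Let $\mathbf q^*$ be a tuple such that $[\mathbf q^*]$ is dominated. Let $\mathbf v^*$ be a family of $r$ real polynomials of degree at most $2K+1$ without constant term. Assume that for some $c>0$ and all $k>K$, every entry of the coefficient of $t^k$ in*

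$$
\Omega\operatorname{diag}(-v_i^*/q_i^*)\,\Omega^{\mathsf T} \tag{7}
$$

*is at least $c\,\rho([\mathbf q^*])^k$. Then, for $(\mathbf q,\mathbf v,\delta)$ in a neighborhood of $(\mathbf q^*,\mathbf v^*,0)$ with $\delta>0$, and for all $k>K$, every entry of $\Phi_k[\mathbf q,\mathbf q+\delta\mathbf v]$ is at least $\frac c2\,\delta\,\rho([\mathbf q])^k$.*

**Proof**

Choose a closed disc centered at $0$ which has $1/\rho([\mathbf q^*])$ in its interior and contains no other zero of $[\mathbf q^*]$. For $\mathbf q$ near $\mathbf q^*$, the polynomial $[\mathbf q]$ has a single zero $1/\rho$ in this disc. This zero is simple, positive and continuous in $\mathbf q$.

We have $D=I+\delta\,\Omega\operatorname{diag}(v_i/q_i)\Omega^{\mathsf T}$. The $y_{k,a}$ of Lemma 5 are polynomials in the parameters and are divisible by $\delta$. Hence $U=I+\delta\dot U$, where $\dot U$ is polynomial in $t$ and in the parameters, and has degree at most $K$ in $t$ when $\delta=0$. It follows that

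$$
\Psi:=(1-\rho t)\,\Phi/\delta
$$

is holomorphic on the disc and jointly continuous in $(t,\mathbf q,\mathbf v,\delta)$, including at $\delta=0$. Now

$$
\rho^{-k}\,\Phi_k/\delta=\sum_{j\leq k}\Psi_j\rho^{-j}.
$$

By Cauchy's inequalities, the terms on the right are bounded by a fixed convergent geometric series. The left side is therefore continuous in the parameters, uniformly in $k$. At $(\mathbf q^*,\mathbf v^*,0)$, the series $\Phi/\delta$ equals (7) minus $\dot U+\dot U^{\mathsf T}$, so its coefficients of order $k>K$ are those of (7). ■

The residues have the required signs when the simple real eigenvalues move away from the origin.

**Lemma 8** *Assume that $[\mathbf q]$ and $[\mathbf q']$ are coprime, that each $q_i$ has simple zeros, and that*

$$
q_i=(1-\alpha_i\theta_it)\,\pi_i,\qquad q_i'=(1-\theta_it)\,\pi_i',
$$

*where $\theta_i\in\mathbb R$, $0\leq\alpha_i<1$, and the polynomials $\pi_i,\pi_i'$ are nonnegative on $\mathbb R$. Then $\Phi=\Phi[\mathbf q,\mathbf q']$ is of positive type $[\mathbf q]$. If each $q_i'$ also has simple zeros, then $(I-\Phi)^{-1}$ is of positive type $[\mathbf q']$.*

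**Proof**

The columns $u_i$ of $U\Omega$ are real polynomial vectors which are linearly independent at every point of $\mathbb C$, and

$$
\Phi=I-\sum_i\frac{q_i'}{q_i}\,u_iu_i^{\mathsf T}.
$$

At a zero $1/\theta$ of $q_i$, the function $-(1-\theta t)q_i'/q_i$ takes a finite nonzero value. We multiply $u_i(1/\theta)$ by a square root of this value and take the result as a column of $H_\theta$, making conjugate choices at conjugate points.

As $q_i$ has simple zeros, $\pi_i>0$ on $\mathbb R$. So a real $\theta$ must equal $\alpha_i\theta_i$. The value in question is then $(1/\alpha_i-1)(\pi_i'/\pi_i)(1/\theta)\geq0$, and the column is real.

The inverse is treated in the same way, using the columns of $((U\Omega)^{\mathsf T})^{-1}$ and the ratios $q_i/q_i'$. At a real pole $1/\theta_i$, the relevant value is $(1-\alpha_i)(\pi_i/\pi_i')(1/\theta_i)>0$. ■

## 4 Global realization of the spectrum

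We now join a $1\times1$ matrix to the desired spectrum by finitely many small moves. The use of a path and compactness is in the spirit of the path methods of Kim and Roush, see [4]. Along our path every polynomial of the tuple has at most one real zero, and the nontrivial Jordan blocks are created only in the last move.

**Proof of Theorem 1**

Assume first that $A$ is admissible, of size $n$. Keep the notation of Lemma 6, and fix $R\geq2n^2/\tau_*$. Choose $\vartheta\in(0,1)$ larger than the moduli of the eigenvalues of $A$ other than $1$. Then choose an even $K\geq n$ such that

$$
n(K+3)\vartheta^K\leq\frac1{2RK}=\frac1{2r}. \tag{8}
$$

*The target.* To each Jordan block of size $k$ at a real eigenvalue $\theta\neq0$, associate the polynomial $(1-\theta t)^k$. To each conjugate pair of nonreal blocks, associate $(1-\theta t)^k(1-\bar\theta t)^k$. Call these polynomials $q_1^A=1-t,\ q_2^A,\dots,q_{n'}^A$, and complete them with constants $1$ to obtain a tuple $\mathbf q^A$. Then $[\mathbf q^A]=p$ and $\operatorname{diag}(q_i^A)\sim I-tA$.

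For $2\leq i\leq n'$, write $q_i^A=(1-\theta_it)\pi_i$ with $\pi_i\geq0$ on $\mathbb R$. Here $\theta_i$ is the eigenvalue if the block is real and of odd size, and $\theta_i=0$ otherwise.

*The path.* For $\epsilon>0$ put

$$
\beta(t):=t^{K+1}(1+t)^K,\qquad \widehat q_i:=(1-\theta_it)(\pi_i+\epsilon t^{K+2})\quad(2\leq i\leq n'),
$$

and $\widehat q_i:=1$ for $i>n'$. For $s\in[0,1]$, define the tuple $\mathbf q^{(s)}$ by

$$
q_1^{(s)}(t):=1-st-\epsilon(1+s)\beta(t),\qquad q_i^{(s)}(t):=\widehat q_i(st)\quad(i\geq2).
$$

We have $[\mathbf q^{(s)}]\equiv p(st)$. Take $\epsilon$ small enough that the inverses of the zeros of every $\widehat q_i$ have modulus at most $\vartheta$.

The polynomial $1-q_1^{(s)}$ has nonnegative coefficients, which are positive in all degrees from $K+1$ to $2K+1$. So $q_1^{(s)}$ is dominated and has a single positive zero $1/\rho_s$. The number $\rho_s$ is strictly increasing in $s$ and satisfies $\rho_s>s$. There is no negative zero, because $\beta\leq0$ on the negative axis. It follows that $[\mathbf q^{(s)}]$ is dominated, with $\rho([\mathbf q^{(s)}])=\rho_s$.

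*Positivity along the path.* We check the assumption of Lemma 7 for $\mathbf q^*=\mathbf q^{(s)}$ and $\mathbf v^*=\partial_s\mathbf q^{(s)}$. Write

$$
-\frac{\partial_sq_1^{(s)}}{q_1^{(s)}}=\frac{t+\epsilon\beta}{1-st-\epsilon(1+s)\beta}=\sum_{k\geq1}a_kt^k .
$$

Expanding the geometric series shows that $a_k\geq s^{k-1}$, and that $a_k>0$ for $k>K$. Moreover $\rho_s^{-k}a_k$ has a positive limit.

For $i\geq2$, the coefficient of $t^k$ in $-\partial_sq_i^{(s)}/q_i^{(s)}$ is $s^{k-1}$ times the sum of the $k$-th powers of the inverse zeros of $\widehat q_i$. There are at most $n(K+3)$ such zeros altogether. By (8), for $k>K$, every entry of the coefficient of $t^k$ in (7) is at least

$$
\frac{a_k}r-n(K+3)\vartheta^Ks^{k-1}\ \geq\ \frac{a_k}{2r}.
$$

So Lemma 7 applies at each $s\in[0,1]$. By compactness and Lemma 6, there is $\delta_0>0$, depending on $\epsilon$, such that $\Phi[\mathbf q^{(s)},\mathbf q^{(s')}]$ satisfies (3) whenever $0<s'-s<\delta_0$.

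*Positivity of the last move.* The same computation is valid for $\epsilon=0$ and $s=1$, where $a_k=1$ and the tuple is $\mathbf q^A$. Let $\mathcal O$ be an open neighborhood given by Lemma 7 at this point. For $\epsilon=0$ and some $s_*<1$ close to $1$, the triple

$$
\Big(\mathbf q^{(s)},\ \frac{\mathbf q^A-\mathbf q^{(s)}}{1-s},\ 1-s\Big)
$$

belongs to $\mathcal O$ at $s=s_*$. By continuity, it belongs to $\mathcal O$ for all small $\epsilon$ and all $s$ in an open interval $\mathcal I\subset(0,1)$ around $s_*$. We may also assume that $\rho_s<1$ for these values. Together with Lemma 6, this shows that $\Phi[\mathbf q^{(s)},\mathbf q^A]$ satisfies (3) for $s\in\mathcal I$.

*Choice of the steps.* The polynomials $1-\epsilon\beta$ and $\pi_i+\epsilon t^{K+2}$ have a multiple zero only when $\epsilon$ is a critical value of $1/\beta$ or of $-\pi_i/t^{K+2}$. Fix a small $\epsilon>0$ outside this finite set. Since $\pi_i+\epsilon t^{K+2}$ is positive on $\mathbb R$, each $\widehat q_i$ then has simple zeros.

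We have $q_1^{(s)}=(1-\epsilon\beta)-s(t+\epsilon\beta)$. The two polynomials in parentheses are coprime, because their sum is $1+t$ and $\beta(-1)=0$. Hence $q_1^{(s)}$ has simple zeros for all but finitely many $s$. Also, a given complex number is a zero of $[\mathbf q^{(s)}]$ for only finitely many $s$.

We can therefore choose successively $0=s_0<s_1<\dots<s_J$, with increments less than $\delta_0$ and $s_J\in\mathcal I$, so that in the sequence

$$
\mathbf q^{(s_0)},\ \mathbf q^{(s_1)},\ \dots,\ \mathbf q^{(s_J)},\ \mathbf q^A
$$

consecutive products are coprime, and every $q_i^{(s_j)}$ has simple zeros. Consecutive tuples have the form required in Lemma 8. Indeed, the real linear factors along the path are $1-\rho_st$ and $1-s\theta_it$, with $\rho_s$ increasing and $\rho_{s_J}<1$, and the complementary factors are nonnegative on $\mathbb R$.

*The induction.* Start from the $1\times1$ matrix $B=\epsilon\beta$. Then $I-B=q_1^{(0)}=[\mathbf q^{(0)}]$ has simple zeros, and it is the product of $1-\rho_0t$ and a polynomial which is positive on $\mathbb R$. Its inverse is thus of positive type $[\mathbf q^{(0)}]$.

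Apply Lemma 4 with $\Phi[\mathbf q,\mathbf q']$ for each consecutive pair in turn. By (6) the new determinant is $[\mathbf q']$, and by Lemma 8 the assumptions of Lemma 4 are reproduced until the last move. That move gives $B\in\mathcal B$ with $\det(I-B)=p$. At the zeros of $p$, the matrix $U\Omega$ and the scalars $q_i^{(s_J)}$ are invertible. Hence

$$
I-B(t)\ \sim\ \operatorname{diag}(q_i^A)\ \sim\ I-tA,
$$

and Proposition 3 provides $L$ and $M$.

*Periodic kernels.* Let $A$ be an irreducible Markov kernel of period $h$, and let $A'$ be the restriction of $A^h$ to one cyclic class. Then $A'$ is irreducible and aperiodic. The restriction of $A$ to the other classes is nilpotent, so a Schur complement gives $I-tA\sim I-t^hA'$. Take $B\in\mathcal B$ with $I-B(t)\sim I-tA'$. Then $I-B(t^h)\sim I-tA$, and we apply Proposition 3 to $B(t^h)$. ■

## 5 A six-state case study

This section proves Theorem 2. The idea of the lower bound is that time reversal cannot exchange cycles of different lengths, whereas a nonreal eigenvalue near $1$ requires a slowly varying function which is odd under reversal. The argument is an approximate version of the Perron–Frobenius description of the peripheral spectrum, and it holds in a wider setting.

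**Proposition 9** *There are $c,\epsilon_0>0$ with the following property. Let $(Z_k)$ be a stationary finite Markov chain with kernel $M$ and positive stationary law $m$. Assume that $(Z_0,Z_1)$ and $(\widetilde Z_1,\widetilde Z_0)$ have the same law, for some involution $z\mapsto\widetilde z$ of the states. If the nonzero spectrum of $M$ belongs to $\mathcal S_\epsilon$ with $\epsilon\leq\epsilon_0$, then $\iota(M)\geq c/\epsilon$.*

Theorem 2(i) is the case where the involution exchanges the two coordinates.

**Proof**

We work in the complex space $\mathbb L^2(m)$ and put $\widetilde f(z):=f(\widetilde z)$. The assumption implies that $f\mapsto\widetilde f$ is an isometry and that $M^*\widetilde f=\widetilde{Mf}$, as in [6, Lemma 7]. It also implies that $(Z_0,Z_k)$ and $(\widetilde Z_k,\widetilde Z_0)$ have the same law for every $k$.

If the statement fails, there is a sequence of such chains with $\epsilon\to0$ and $\epsilon\,\iota(M)\to0$. All limits below are taken along this sequence. For $|\zeta|=1$, call a sequence of functions $f$ a *$\zeta$-mode* if $\|f\|$ is bounded and

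$$
\max_{k\leq\iota(M)+6}\ \mathbb E\,\big|f(Z_k)-\zeta^kf(Z_0)\big|^2\ \longrightarrow\ 0.
$$

The $\zeta$-modes form a vector space, and they have three further properties.

(a) *A unit eigenfunction whose eigenvalue $\theta$ satisfies $|\theta-\zeta|\leq\epsilon$ is a $\zeta$-mode.* Indeed, the expectation equals $2-2\operatorname{Re}\big((\theta\bar\zeta)^k\big)\leq2k\epsilon$.

(b) *If $f$ is a $\zeta$-mode and $g$ is a $\xi$-mode, then $\overline{\widetilde f}$ is a $\zeta$-mode, $|f|$ is a $1$-mode, and*

$$
f*g:=\frac{fg}{\max(|f|,|g|)}\qquad(0*0:=0)
$$

*is a $\zeta\xi$-mode.* The first assertion follows from time reversal. The others hold because the modulus and the operation $*$ are Lipschitz, and $(\zeta z)*(\xi z')=\zeta\xi\,(z*z')$. In the same way, conjugates, real parts and imaginary parts of $1$-modes are $1$-modes, and so are positive parts of real $1$-modes. Note that $|f*g|=\min(|f|,|g|)$, so $\|f*g\|\to0$ implies $\langle|f|,|g|\rangle\to0$.

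(c) *The distance from a $\zeta$-mode to $\mathcal H_\zeta$ tends to zero, where $\mathcal H_\zeta$ is the sum of the generalized eigenspaces of the eigenvalues tending to $\zeta$.* To see this, let $\chi(x):=x^{\iota(M)}\prod(x-\theta_i)$, the product being over those $\theta_i$ which do not tend to $\zeta$. The range of $\chi(M)$ lies in $\mathcal H_\zeta$. The polynomial $\chi$ has at most seven nonzero coefficients, which are bounded, and $|\chi(\zeta)|$ is bounded away from zero. Jensen's inequality gives $\|\chi(M)f-\chi(\zeta)f\|\to0$, as required.

The spaces $\mathcal H_1$, $\mathcal H_{-1}$, $\mathcal H_\omega$ and $\mathcal H_{-\omega}$ have dimensions $3$, $1$, $1$ and $0$. We now produce four asymptotically orthogonal $1$-modes.

Let $f$ be a unit eigenfunction for $\theta_2$. Since $\langle Mf,\widetilde f\rangle=\langle f,\widetilde{Mf}\rangle$ and $\theta_2\notin\mathbb R$, we have $\langle f,\widetilde f\rangle=0$, and so $\|f-\widetilde f\|^2=2$. The real or the imaginary part of $f-\widetilde f$ is then a real $1$-mode $u$ with $\widetilde u=-u$ and $\|u\|\geq1$. Its positive and negative parts $u_+$ and $u_-=\widetilde{u_+}$ are $1$-modes with disjoint supports and norms at least $1/\sqrt2$.

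Let $\varphi$ and $\psi$ be unit eigenfunctions for $\theta_4$ and $\theta_5$. By (b) and (c), the unit vector $\overline{\widetilde\varphi}$ is within $o(1)$ of the line $\mathbb C\varphi$. Hence $\big\||\widetilde\varphi|-|\varphi|\big\|\to0$, and

$$
\|\varphi*u_-\|=\big\|\min(|\widetilde\varphi|,u_+)\big\|=\|\varphi*u_+\|+o(1).
$$

The two $(-1)$-modes $\varphi*u_\pm$ are orthogonal and are within $o(1)$ of the same line, so the product of their norms tends to zero. Both norms therefore tend to zero, and $\langle|\varphi|,u_\pm\rangle\to0$. The same argument gives $\langle|\psi|,u_\pm\rangle\to0$. Finally $\varphi*\psi$ is a $(-\omega)$-mode, so it tends to zero by (c), and $\langle|\varphi|,|\psi|\rangle\to0$.

Thus $u_+$, $u_-$, $|\varphi|$ and $|\psi|$ are asymptotically orthogonal, have norms bounded below, and lie within $o(1)$ of the three-dimensional space $\mathcal H_1$. This is impossible. ■

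**Remark 10** Let $\Sigma\in\mathcal S_\epsilon$, with $\epsilon$ small, be the spectrum of a six-state Markov kernel. Proposition 9 has two more consequences.

First, $\Sigma$ is not the spectrum of a nonnegative $6\times6$ matrix $A$ with $A(z,z')=A(\widetilde{z'},\widetilde z)$ for an involution of the indices. Such a matrix would be irreducible, since $1$ is the only nonnegative real number in $\Sigma$. If $h$ is its Perron vector, the kernel $A(z,z')h(z')/h(z)$, with $m$ proportional to $h\widetilde h$, would contradict Proposition 9. In particular, the persymmetric nonnegative inverse eigenvalue problem studied in [10] differs from the general one in order six. The two problems agree for lists of five numbers with sum zero [14].

Second, (1) cannot be replaced in Theorem 1 by the strict inequality on neighbors assumed in [6, Theorem 1]. Under that assumption $M_{x'}-L(x',\cdot)$ is an irreducible reversible generator on the neighbors of $x'$. Then every $M_{x'}$ is invertible, hence so is $M$, and its nonzero spectrum cannot be $\Sigma$. □

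For the upper bound we make a single move, with control on the degree. Put $\ell:=1-t$. For a polynomial or series, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the norms of its sequence of coefficients, so that $\|fg\|_\infty\leq\|f\|_1\|g\|_\infty$. We need a polynomial substitute for $\ell^{-1/2}$.

**Lemma 11** *For each $n\geq6$ there is a real polynomial $w$ of degree at most $2n$ such that $e:=1-\ell w^2$ is divisible by $t^n$ and, with absolute constants,*

$$
\|w\|_1=O(\sqrt n),\qquad\|w^2\|_\infty\leq1,\qquad\|e\|_1=O(1),\qquad\|\ell^je\|_\infty=O(n^{-1-j})\quad(j=0,1,2).
$$

**Proof**

Write $\ell^{-1/2}=\sum c_kt^k$. The $c_k$ are positive. Their $j$-th differences are the coefficients of $\ell^{j-1/2}$, and so are $O(k^{-j-1/2})$. Fix a smooth $\chi:\mathbb R_+\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $w:=\sum\chi(k/n)c_kt^k$. The first two bounds follow from $0\leq w_k\leq c_k$.

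The series $v:=\ell^{-1/2}-w$ is divisible by $t^n$, and the discrete Leibniz rule gives $\|\ell^3v\|_\infty=O(n^{-7/2})$. We have $e=\ell v\,(\ell^{-1/2}+w)$. The polynomial $\ell^2e$ has degree at most $4n+3$, and up to this degree the coefficients of $\ell^{-1/2}+w$ sum to $O(\sqrt n)$. Hence $\|\ell^2e\|_\infty=O(n^{-3})$. The other bounds follow by summation. ■

**Proof of Theorem 2(ii)**

Let $\eta\in(0,1/6)$ be an absolute constant, to be chosen below. For $\epsilon\in(0,1)$ put

$$
n:=\lceil1/(\eta\epsilon)\rceil,\qquad\rho:=1+\epsilon,\qquad a_2:=1+t,\qquad a_3:=1+t+t^2 .
$$

*The reversible realization.* With $w$ and $e$ from Lemma 11, define

$$
U:=\begin{pmatrix}w(1+e)&-e/\sqrt n\\ \sqrt n\,e&\ell w\end{pmatrix},\qquad
D:=\begin{pmatrix}a_3\ell^2+\eta\epsilon^2t^2&0\\0&a_2\end{pmatrix}-\frac{\epsilon t}{1-\rho t}\begin{pmatrix}\ell^2&\ell\\\ell&1\end{pmatrix},
$$

and $\Phi:=I-UDU^{\mathsf T}$. The matrix $U$ is modeled on Whitehead's lemma, and $\det U=(1-e)(1+e)+e^2=1$.

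Let $u_1,u_2$ be the columns of $U$, and put $y_1:=\ell u_1$ and $y_2:=u_2$. Then

$$
UDU^{\mathsf T}=a_3y_1y_1^{\mathsf T}+a_2y_2y_2^{\mathsf T}+\eta\epsilon^2t^2u_1u_1^{\mathsf T}-\frac{\epsilon t}{1-\rho t}(y_1+y_2)(y_1+y_2)^{\mathsf T}. \tag{9}
$$

The nonzero entries of $y_i-\ell w\,\mathbf e_i$ are $\ell we$, $\sqrt n\,\ell e$ and $-e/\sqrt n$. By Lemma 11 and the identity $(\ell w)^2=\ell-\ell e$, the product of one of these entries with $\ell w$, or of any two of them, has coefficients $O(n^{-2})$. So $y_iy_j^{\mathsf T}-\ell\,\mathbf e_i\mathbf e_j^{\mathsf T}$ is divisible by $t^n$, has degree $O(n)$, and has coefficients $O(n^{-2})$. Lemma 11 also shows that the coefficients of $u_1u_1^{\mathsf T}$ are $O(1)$. Since $\ell=1-\rho t+\epsilon t$, we obtain

$$
\Phi=\begin{pmatrix}t^3&0\\0&t^2\end{pmatrix}+\Big(\epsilon t+\frac{\epsilon^2t^2}{1-\rho t}\Big)\begin{pmatrix}1&1\\1&1\end{pmatrix}+\mathcal E,
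$$

where $\mathcal E$ is divisible by $t^2$ and, with absolute constants,

$$
\mathcal E_k=O\big(n^{-2}+\eta\epsilon^2+\epsilon\rho^k/n\big)=O(\eta\epsilon^2\rho^k).
$$

Fix $\eta$ so small that the entries of $\mathcal E_k$ are at most $\epsilon^2\rho^{k-2}/2$ in modulus. Then $\Phi$ satisfies (3), and by (9) it is of positive type $1-\rho t$.

Apply Lemma 4 to the $1\times1$ matrix $B=\rho t$. Here all the $W_l$ are positive, so we may take $N=O(n)$. By (4) we get a $3\times3$ matrix $B'\in\mathcal B$ of degree $O(1/\epsilon)$. Writing $\sigma:=1-2\epsilon t-\rho t^2$, we find

$$
\det(I-B')=(1-\rho t)\det D=\sigma\,(a_3\ell^2+\eta\epsilon^2t^2)-\epsilon t\,a_2\ell^2=:p_\epsilon(t).
$$

*The zeros.* The polynomial $p_\epsilon$ has degree six, and $p_0=\ell^3a_2a_3$. So three of its zeros are within $O(\epsilon)$ of $-1$, $\omega$ and $\bar\omega$. For the other three, note that, locally uniformly in $z$,

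$$
\lim_{\epsilon\to0}\epsilon^{-3}p_\epsilon(1-\epsilon z)=(2z-3)(3z^2+\eta)-2z^2 .
$$

This cubic is negative on $(-\infty,3/2]$ and its roots sum to $11/6$, so two of its roots are nonreal. For small $\epsilon$, the polynomial $p_\epsilon$ therefore has three zeros within $O(\epsilon)$ of $1$, two of them nonreal.

*The six-state realization.* Choose positive numbers $c_1,c_2,d_1,d_2$ such that

$$
c_1d_1=1-\eta\rho,\qquad c_2d_2=1+\eta\epsilon,\qquad(c_1-c_2)(d_1-d_2)=-3\eta .
$$

This is possible: with the first two products fixed, the third expression goes from $0$ to $-\infty$ as $c_1/c_2$ goes from $1$ to $\infty$.

Take the permutation matrix with three cycles of lengths $1$, $2$ and $3$, and mark one state in each cycle. Let $A$ be obtained by adding, on the marked states, the matrix

$$
Q:=\epsilon\begin{pmatrix}1&1&d_1\\1&1&d_2\\c_1&c_2&1\end{pmatrix}.
$$

Then $A$ is nonnegative and irreducible. Eliminating the unmarked states gives

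$$
\begin{aligned}
\det(I-tA)&=\det\big(\operatorname{diag}(1-t,1-t^2,1-t^3)-tQ\big)\\
&=\ell\sigma\,(1-t^3-\epsilon t)-\epsilon^2t^2\big[c_1d_1(1-t^2)+c_2d_2(1-t)-\epsilon t(c_1-c_2)(d_1-d_2)\big].
\end{aligned}
$$

The bracket equals $\ell(2+t)-\eta\sigma$, and $\sigma+\epsilon t(2+t)=a_2\ell$. Hence $\det(I-tA)=p_\epsilon(t)$.

Let $\rho_A=1+O(\epsilon)$ be the Perron root of $A$. The matrix $A/\rho_A$ is diagonally conjugate to an irreducible Markov kernel on six states, whose spectrum lies in $\mathcal S_{C'\epsilon}$ for a constant $C'$. Proposition 3, applied to $B'(t/\rho_A)$, gives an irreducible trajectorially reversible $M$ satisfying (1), with the same nonzero spectrum and $\iota(M)\leq4\deg B'=O(1/\epsilon)$. Replacing $\epsilon$ by $\epsilon/C'$ completes the proof. ■
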